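# How Much Diversification Can Be Learned from a Long Sample? An Exact Minimax Bound and a Regularization That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum diversification portfolio depends on the asset volatilities as well as on the inverse covariance matrix. We determine the worst-case cost of estimating the volatilities when short sales are allowed and the covariance matrix may be arbitrarily close to singular. There are $N\to\infty$ assets and $T$ centered i.i.d. observations, which are either Gaussian with $N/T\to0$ or satisfy a moment condition with $N/\sqrt T\to0$. To each benchmark portfolio we attach an index $x$ of its sensitivity to errors in the volatilities. We construct a data-driven portfolio that asymptotically attains the fraction $\Phi(x)$ of the diversification ratio of all benchmarks simultaneously. With $\varphi$ the golden ratio, $\Phi(x)=1-\varphi^{-5/2}x$ for $x\le\sqrt\varphi$, and $\Phi(x)=(1+x^2)^{-1/2}$ otherwise. Even in Gaussian markets, no estimator guarantees a larger fraction at any $x>0$. The optimal rule regularizes the correlation matrix relative to the covariance matrix of squared standardized returns. We also exhibit Gaussian markets in which this rule is asymptotically efficient, while the ridge, spectral cut-off and Landweber–Fridman portfolios attain a vanishing fraction of the optimum, however they are tuned.

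**Keywords:** portfolio selection; maximum diversification; regularization; minimax bound

**JEL Classification:** G11; C13; C58

## 1. Introduction

Choueifaty and Coignard (2008) measure diversification by the ratio of a portfolio's weighted asset volatilities to its own volatility. One attraction of maximizing this ratio is that expected returns need not be estimated. The maximization is usually restricted to long positions (Choueifaty et al. 2013), although short positions can increase the ratio (Maguire et al. 2014).

Koné (2021) proposes to allow short sales and to control estimation error by regularization. He applies the ridge, spectral cut-off and Landweber–Fridman schemes to the sample covariance matrix, and states an efficiency result under a trace condition and a growth condition that implies $N/\sqrt T\to0$. His work raises a more basic question. In a market that may be nearly singular, how much of the diversification offered by short sales can any procedure recover from the data?

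The theory of the minimum variance portfolio does not answer it. Under normality and $N<T$, the relative loss of the sample minimum variance portfolio has a distribution that does not depend on the covariance matrix, and it is of order $N/T$ when that ratio is small (Kempf and Memmel 2006; see also Kan and Smith 2008). Maximum diversification differs because the vector to which the inverse is applied is also estimated. For Gaussian returns, the covariance of that error is governed by the entrywise square of the correlation matrix. This square need not be small in the directions where the correlation matrix is small. As a result, four assets already suffice to rule out uniformly consistent estimation.

This paper answers the question exactly, in the worst-case sense, for Gaussian returns with $N\to\infty$ and $N/T\to0$. We give one data-driven portfolio that attains an explicit fraction $\Phi(x)$ of the diversification ratio of every benchmark with sensitivity $x$. We then prove that no estimator improves on $\Phi$. The guarantee needs no factor structure, eigenvalue bound or source condition. It extends to non-Gaussian returns under a moment condition when $N/\sqrt T\to0$. We also show that no monotone damping of the sample covariance or correlation eigenvalues has such a guarantee.

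Several ingredients come from earlier work. Penalties based on the covariance of estimation errors are used for expected returns by Ceria and Stubbs (2006) and Garlappi et al. (2007). Matching a linear filter with a nearly Gaussian prior is the method of Pinsker (1980). His theorem restricts the true signal to an ellipsoid, whereas we restrict only the benchmark, and our filter and constant differ from his. Our damping function is the iterated Tikhonov formula (Engl et al. 1996) at order one half. The selection criterion follows the ideas of Kneip (1994), Cavalier and Golubev (2006) and Paulsen and Söhl (2020).

Other work on regularized portfolios concerns errors in the covariance matrix, including gross-exposure constraints (Fan et al. 2012) and nonlinear shrinkage (Ledoit and Wolf 2017). In regression, Kim et al. (2026) show that principal components are optimal among monotone spectral filters up to constants, and Lu et al. (2026) learn an asymptotically optimal filter. Their filters act on the covariance spectrum, which does not describe the noise studied here. We know of no earlier sharp minimax bound for the diversification ratio.

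Section 2 describes the model and Section 3 constructs the portfolio. Section 4 gives the upper and lower bounds, Section 5 compares the portfolio with existing strategies, and Section 6 concludes. Proofs are in the appendices.

## 2. The Model

We observe i.i.d. centered return vectors $r_1,\dots,r_T\in\mathbb R^N$ with positive definite covariance matrix $\Sigma$. Let $\sigma_i=\Sigma_{ii}^{1/2}$, $D=\operatorname{diag}(\sigma)$, $z_t=D^{-1}r_t$ and $C=D^{-1}\Sigma D^{-1}$. We write $|\cdot|$ for the Euclidean norm, $\|w\|_A=(w'Aw)^{1/2}$, and $\circ$ for the entrywise product. A portfolio $\omega\ne0$, with standardized weights $w=D\omega$, has diversification ratio

$$DR(\omega)=\frac{\omega'\sigma}{\|\omega\|_\Sigma}=\frac{w'\mathbf 1}{\|w\|_C}.$$

The maximum $DR^*=(\mathbf 1'C^{-1}\mathbf 1)^{1/2}$ is attained at $\omega^*=\Sigma^{-1}\sigma$. A *benchmark* is any portfolio with $\omega'\sigma>0$. It may depend on $\Sigma$.

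Limits are taken as $T\to\infty$. The number of assets and the law of returns may change arbitrarily with $T$, subject to the following condition.

**Assumption A.** $N\to\infty$, and one of the following holds.

* **(G)** Returns are Gaussian and $\varepsilon:=\sqrt{N/T}\to0$.
* **(M)** $\varepsilon:=N/\sqrt T\to0$, and there is a fixed $M$ such that $EY^4\le M(EY^2)^2$ for every variable $Y$ of the form $c'z_t$ or $c'(z_t\circ z_t-\mathbf 1)$.

Gaussian returns satisfy the moment inequality with $M=15$. In case (G), an unknown mean only costs one degree of freedom.

Let $\hat\Sigma=T^{-1}\sum_t r_tr_t'$, and define $\hat\sigma,\hat D,\hat C$ from it. Put

$$\nu=\sqrt{\frac N{2T}},\qquad K=\tfrac12\operatorname{Cov}(z_t\circ z_t),\qquad H=K+\nu I .$$

For Gaussian returns, $K=C\circ C$. The *sensitivity* of a benchmark is

$$x(\omega)=\nu\,\frac{\|w\|_H}{w'\mathbf 1}.\tag{1}$$

To first order, $\omega'\hat\sigma$ has variance $w'Kw/(2T)$. Apart from the term $\nu I$, which controls the nonlinearity of the square root, $x(\omega)$ is therefore $\sqrt N$ times the relative standard error of the estimated numerator.

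An example shows why this error matters. Take three unit-variance assets $f_0,f_1,f_2$, uncorrelated except that $\operatorname{Corr}(f_1,f_2)=c$. With $g$ an independent standard normal variable, add the fourth asset

$$r=\tfrac13(2f_1+2f_2-f_0)+\delta g.\tag{2}$$

The spread $r-\frac13(2f_1+2f_2-f_0)$ has volatility $\delta$, and the numerator of its diversification ratio is

$$s=\sqrt{1+8c/9+\delta^2}-1.\tag{3}$$

If $\delta\ll|c|\ll T^{-1/2}$, then either buying or selling the spread gives a very large ratio. The data cannot tell which.

## 3. The Regularized Portfolio

### 3.1. The Penalty Matrix

In case (G), let $\hat K=\hat C\circ\hat C$. In case (M), let $\hat z_t=\hat D^{-1}r_t$ and

$$\hat K=\frac1{2T}\sum_{t=1}^T(\hat z_t\circ\hat z_t-\mathbf 1)(\hat z_t\circ\hat z_t-\mathbf 1)'.$$

Put $\hat H=\hat K+\nu I$, and solve the generalized eigenvalue problem $\hat Cv_j=\lambda_j\hat Hv_j$ with $\hat H$-orthonormal vectors $v_j$. A small $\lambda_j$ marks a portfolio whose risk is small relative to its exposure to volatility errors. If $\hat C$ is singular, an event of vanishing probability, we hold the first asset.

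### 3.2. The Damping Function

For $\alpha>0$, define

$$q(\alpha,\lambda)=1-\sqrt{\frac{\alpha}{\alpha+\lambda}},\qquad \hat C^\alpha=\sum_j\frac{q(\alpha,\lambda_j)}{\lambda_j}v_jv_j',\qquad \hat\omega_\alpha=\frac{\hat D^{-1}\hat C^\alpha\mathbf 1}{\mathbf 1'\hat C^\alpha\mathbf 1}.\tag{4}$$

Let $\hat R_\beta=(\hat C+\beta\hat H)^{-1}$, and let $\mu$ be the arcsine law on $(0,1)$. The identity $\int(s+t)^{-1}\mu(dt)=\{s(1+s)\}^{-1/2}$ gives

$$\hat C^\alpha=\int_0^1\hat R_{\alpha/t}\,\mu(dt).\tag{5}$$

### 3.3. Choosing the Tuning Parameter from the Data

Let $\eta=N^{-1/8}+\varepsilon^{1/4}$ and

$$Q(\alpha)=\frac{\mathbf 1'\hat C^\alpha\mathbf 1-\frac1{2T}\operatorname{tr}(\hat C^\alpha\hat K)-\eta\left(\alpha\|\hat R_\alpha\mathbf 1\|_{\hat H}^2+\nu^2/\alpha\right)}{\|\hat C^\alpha\mathbf 1\|_{\hat C}}.\tag{6}$$

The first term of the numerator gives the in-sample diversification ratio. The second removes its bias, and the third is a safety margin.

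As $\alpha\to0$, $Q(\alpha)\to-\infty$. Both $Q(\alpha)$ and $\hat\omega_\alpha$ have limits as $\alpha\to\infty$. We let $\hat\alpha$ be the smallest maximizer of $Q$ on $(0,\infty]$, and we select $\hat\omega=\hat\omega_{\hat\alpha}$. The computation takes one generalized eigendecomposition and a scalar search.

## 4. Asymptotic Properties of the Selected Portfolio

Let $\varphi=(1+\sqrt5)/2$, $\kappa=\varphi^{-5/2}\approx0.300$, and

$$\Phi(x)=\begin{cases}1-\kappa x,&0\le x\le\sqrt\varphi,\\[2pt](1+x^2)^{-1/2},&x>\sqrt\varphi.\end{cases}\tag{7}$$

This is the greatest convex minorant of $(1+x^2)^{-1/2}$ on $[0,\infty)$.

### 4.1. Efficiency Against Every Benchmark

Write $\hat\varepsilon=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}$.

**Proposition 1.** *Under Assumption A, $\hat\varepsilon=O_p(\varepsilon)$. There is an absolute constant $c_0$ such that, with probability tending to one,*

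$$DR(\hat\omega)\ge(1-c_0\hat\varepsilon)\,Q(\hat\alpha)>0\tag{8}$$

*and, simultaneously for all benchmarks $\omega$,*

$$\frac{DR(\hat\omega)^2}{DR(\omega)^2}\ \ge\ \Phi(x(\omega))^2-c_0\,\eta\min\{x(\omega),1\}-c_0\hat\varepsilon.\tag{9}$$

**Proof.** In Appendix A.

**Comment on Proposition 1.** Since the sequence of markets is arbitrary, the result is uniform over markets. The remainder in (9) does not involve $DR^*$. The bound is thus informative even when the market contains huge opportunities, like (2), that cannot be learned. Inequality (8) gives the investor an asymptotic lower confidence bound on the true ratio of the selected portfolio.

Taking $\omega=\omega^*$ gives the following result.

**Corollary 1.** *Under Assumption A, if $x(\omega^*)\to0$, then*

$$1-DR(\hat\omega)/DR^*\le(\kappa+o(1))\,x(\omega^*)+O_p(\varepsilon).$$

The diagonal of $H$ is bounded, so $x(\omega)=O(L\nu)$, where $L=\sum_i|w_i|/w'\mathbf 1$ is the gross exposure. The selected portfolio is therefore efficient whenever the optimum has $L=o(\sqrt{T/N})$. In every market it is asymptotically at least as diversified as the best long-only portfolio, for which $L=1$.

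### 4.2. No Estimator Has a Better Guarantee

An *estimator* is any measurable, possibly randomized, map from the sample to nonzero portfolios.

**Proposition 2.** *Let $N\to\infty$ and $N/T\to0$. Let $x_T$ be a bounded sequence with $x_T/\nu\to\infty$, and let $\gamma>0$. There is $c>0$ with the following property. For all large $T$ and every estimator $\tilde\omega$, there are a Gaussian market and a benchmark $\omega$ with $x(\omega)\le x_T$ such that*

$$P\left\{\frac{DR(\tilde\omega)}{DR(\omega)}<\Phi(x_T)+\gamma x_T\right\}\ge c .$$

**Proof.** In Appendix B.

**Comment on Proposition 2.** In case (G), the remainder in (9) is $o_p(x_T)$ for benchmarks with $x(\omega)\le x_T$. For the stated sequences $x_T$, the smallest relative loss that can be guaranteed with probability tending to one is therefore

$$(1+o(1))\,\{1-\Phi(x_T)\}.$$

The portfolio $\hat\omega$ attains it without knowing $x_T$. If $x_T=\ell\nu\to0$ and $\ell\to\infty$, however slowly, the loss is asymptotic to $\kappa\ell\sqrt{N/(2T)}$. This is of larger order than the $N/T$ loss of the minimum variance problem.

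Without a restriction on sensitivity, no sample is long enough.

**Proposition 3.** *For every $T$, every estimator $\tilde\omega$ and every $\gamma>0$, there is a Gaussian market with four assets in which $DR^*\ge1/\gamma$ and $P\{DR(\tilde\omega)\le2\}\ge\frac12-\gamma$.*

**Proof.** In Appendix C.

## 5. Comparison with Existing Strategies

Let $J=I$ or $J=\hat D^2$, and solve $\hat\Sigma e_j=\lambda_jJe_j$ with $\hat\Sigma$-orthonormal vectors $e_j$. The two choices give the eigenvalues of the sample covariance and correlation matrices. A *monotone spectral portfolio* is a nonzero vector

$$\omega=\sum_jq_j\,(e_j'\hat\sigma)\,e_j,\tag{10}$$

where $q_j\ge0$ is nondecreasing in $\lambda_j$. The $q_j$ may depend on the data and on $\Sigma$. Up to positive scaling, this class contains the sample portfolio and the three schemes of Koné (2021), for every tuning parameter.

**Proposition 4.** *Let $N\to\infty$ and $N/T\to0$. There is a sequence of Gaussian markets with unit volatilities in which:*

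1. *the case (G) rule satisfies $DR(\hat\omega)/DR^*\to_p1$;*
2. *the supremum of $|DR(\omega)|/DR^*$ over monotone spectral portfolios tends to zero in probability;*
3. *the supremum of $DR(\omega)/DR^*$ over long-only portfolios tends to zero.*

**Proof.** In Appendix D.

These markets contain many worthless spreads and one valuable hedge with an even smaller eigenvalue. A monotone filter cannot keep the hedge and discard the spreads. The markets change with $T$ and satisfy $\operatorname{tr}\Sigma/N=1$, and $N$ may grow arbitrarily slowly. Hence the efficiency statement in Proposition 1 of Koné (2021) cannot hold uniformly under its trace and growth conditions alone.

## 6. Conclusions

For Gaussian returns with $N\to\infty$ and $N/T\to0$, the function $\Phi$ gives the exact worst-case fraction of a benchmark's diversification that can be learned. The loss comes from estimating the volatilities. It is controlled by the correlation matrix relative to its entrywise square, and regularizing in that geometry attains the bound. The guarantee also holds under a moment condition when $N/\sqrt T\to0$.

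The optimality is minimax, so other rules may do better in particular markets. We have not treated $N$ proportional to $T$, serial dependence or Sharpe ratios. The margin $\eta$ was chosen for the proof and has not been calibrated on data.

## Appendix A. Proof of Proposition 1

Auxiliary notation is local to each appendix. Put $b=D^{-1}\hat\sigma=\mathbf 1+\xi$, $B=\operatorname{diag}(b)$, and

$$S=B\hat CB=\frac1T\sum_tz_tz_t',\qquad\tilde K=B\hat KB,\qquad\tilde H=\tilde K+\nu B^2,$$

$$R_\beta=(C+\beta H)^{-1},\qquad\tilde R_\beta=(S+\beta\tilde H)^{-1}.$$

By definition, $(1-\hat\varepsilon)C\preceq S\preceq(1+\hat\varepsilon)C$. Let $e=N^{-1/7}+\varepsilon^{1/3}$. Then $N^{-1/6}+\sqrt\varepsilon=o(e)$ and $e=o(\eta)$.

**Lemma A1.** *We have $\hat\varepsilon=O_p(\varepsilon)$. With probability tending to one, $\hat\varepsilon\le e$ and the following hold for all $\beta>0$:*

*(a) $(1-e)H\preceq\tilde H\preceq(1+e)H$;*

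*(b) $\xi'\tilde H^{-1}\xi\le(1+e)\nu^2$;*

*(c) $|\xi'\tilde R_\beta\xi-\operatorname{tr}(\tilde R_\beta\tilde K)/(2T)|\le e\nu^2/\beta$;*

*(d) $|\xi'\tilde R_\beta\mathbf 1|\le e\nu\|\tilde R_\beta\mathbf 1\|_{\tilde H}+3\hat\varepsilon\nu(\mathbf 1'\tilde R_\beta\mathbf 1/\beta)^{1/2}$.*

**Proof.** *Step 1: the matrices.* We have $\tilde K=B^{-1}K^\circ B^{-1}$. Here $K^\circ=S\circ S$ in case (G), and $K^\circ$ is half the sample covariance matrix of $z_t\circ z_t$ in case (M). In both cases,

$$\hat\varepsilon=O_p(\varepsilon),\qquad(1-O_p(\varepsilon))K\preceq K^\circ\preceq(1+O_p(\varepsilon))K.\tag{A1}$$

In case (G), the singular values of a $T\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt T$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek 2001). This gives the first claim. The Schur product theorem then places $S\circ S$ between $(1-\hat\varepsilon)^2K$ and $(1+\hat\varepsilon)^2K$ when $\hat\varepsilon<1$.

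In case (M), whiten $z_t$, and whiten $z_t\circ z_t-\mathbf 1$ on the range of $K$. Each whitened vector $Y$ has $E|Y|^4\le MN^2$. Its sample second-moment matrix therefore has mean squared Frobenius error at most $MN^2/T$. Its sample mean has squared norm $O_p(N/T)$. This proves (A1).

Let $a=T^{-1}\sum_t(z_t\circ z_t-\mathbf 1)$ and $\xi^\circ=a/2$. Then $\operatorname{Cov}(\xi^\circ)=K/(2T)$, and $|a|=O_p(\nu)$ because $K_{ii}\le M$. Since $\xi_i^\circ=\xi_i+\xi_i^2/2$, $|\xi_i|\le|a_i|$ and $H\succeq\nu I$,

$$\|\xi-\xi^\circ\|_{H^{-1}}\le\nu^{-1/2}|a|^2=o_p(e)\,\nu.\tag{A2}$$

Uniformly in $w$,

$$\|B^{-1}w-w\|_K\le\sqrt M\sum_i|w_i|\,|b_i^{-1}-1|\le O_p(\nu)|w|\le O_p(\sqrt\nu)\|w\|_H .$$

With (A1), this shows that $\tilde K-K$ and $\tilde H-H$ lie between $-o_p(e)H$ and $o_p(e)H$. This proves (a). It also places $\tilde R_\beta$ between $(1\pm o_p(e))R_\beta$, uniformly in $\beta$.

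*Step 2: quadratic terms.* Choose a $C$-orthonormal basis $u_j$ that diagonalizes $H$, ordered so that $h_j=u_j'Hu_j$ is nondecreasing. Put $\zeta_j=(2T/h_j)^{1/2}u_j'\xi^\circ$. The vector $\zeta$ is a normalized sum of $T$ centered i.i.d. vectors with covariance at most $I$. The moment inequality gives, for every vector $c$ and every $k$,

$$E(c'\zeta)^4\le(3+M)|c|^4,\qquad\operatorname{Var}\Big(\sum_{j\ge k}\zeta_j^2\Big)\le2N+\frac{MN^2}T=O(N).\tag{A3}$$

Apply Chebyshev's inequality with threshold $N^{3/4}$ on a grid of values of $k$ with spacing $\lceil N^{3/4}\rceil$. The total failure probability is $O(N^{-1/4})$. Between grid points, use the monotonicity of the sums and $E\zeta_j^2\le1$. We obtain

$$\max_k\Big|\sum_{j\ge k}(\zeta_j^2-E\zeta_j^2)\Big|=O_p(N^{3/4}).$$

The case $k=1$ gives $\|\xi^\circ\|_{H^{-1}}^2\le(1+o_p(e))\nu^2$, and (b) follows from Step 1. Next,

$$\xi^{\circ\prime}R_\beta\xi^\circ-\frac{\operatorname{tr}(R_\beta K)}{2T}=\frac1{2T\beta}\sum_j\frac{\beta h_j}{1+\beta h_j}(\zeta_j^2-E\zeta_j^2).$$

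The weights are nondecreasing and lie in $[0,1]$. By summation by parts, the right side is $O_p(N^{-1/4})\nu^2/\beta$, uniformly in $\beta$. Since $R_\beta\preceq H^{-1}/\beta$, Step 1 shows that replacing $(\xi^\circ,R_\beta,K)$ by $(\xi,\tilde R_\beta,\tilde K)$ changes the left side by $o_p(e)\nu^2/\beta$. This proves (c).

*Step 3: linear terms.* Put $\theta_j=u_j'\mathbf 1$. By (A3) and a union bound, outside an event of probability $O(N^{-1/3})$ we have, for all $k$,

$$\Big|\sum_{j\le k}\zeta_j\theta_j\sqrt{h_j}\Big|\le N^{1/3}\Big(\sum_{j\le k}\theta_j^2h_j\Big)^{1/2},\qquad\Big|\sum_{j\ge k}\frac{\zeta_j\theta_j}{\sqrt{h_j}}\Big|\le N^{1/3}\Big(\sum_{j\ge k}\frac{\theta_j^2}{h_j}\Big)^{1/2}.$$

Split the sum $\sqrt{2T}\,\xi^{\circ\prime}R_\beta\mathbf 1=\sum_j\zeta_j\theta_j\sqrt{h_j}/(1+\beta h_j)$ at $\beta h_j=1$. On the lower range, sum by parts with the decreasing weights $1/(1+\beta h_j)\le1$. On the upper range, use the increasing weights $h_j/(1+\beta h_j)\le1/\beta$. Because $\|R_\beta\mathbf 1\|_H^2=\sum_j\theta_j^2h_j/(1+\beta h_j)^2$, each part is at most $2N^{1/3}\|R_\beta\mathbf 1\|_H$ in absolute value. With (A2),

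$$|\xi'R_\beta\mathbf 1|\le o_p(e)\,\nu\|R_\beta\mathbf 1\|_H\quad\text{uniformly in }\beta .$$

Now use $\tilde R_\beta-R_\beta=R_\beta\{C-S+\beta(H-\tilde H)\}\tilde R_\beta$, together with $\|H^{1/2}R_\beta C^{1/2}\|_{\rm op}\le\beta^{-1/2}$ and $\|H^{1/2}R_\beta H^{1/2}\|_{\rm op}\le\beta^{-1}$. They give

$$\|(\tilde R_\beta-R_\beta)\mathbf 1\|_H\le\hat\varepsilon\beta^{-1/2}\|\tilde R_\beta\mathbf 1\|_C+o_p(e)\|\tilde R_\beta\mathbf 1\|_H .$$

The last two displays imply (d), because $\|\xi\|_{H^{-1}}\le(1+o_p(1))\nu$ and $(1-\hat\varepsilon)\|\tilde R_\beta\mathbf 1\|_C^2\le\mathbf 1'\tilde R_\beta\mathbf 1$. ∎

**Lemma A2.** *Let $\psi(s)=1-\sqrt{s/(1+s)}$ for $s>0$. Then $2\psi-\psi^2=1/(1+s)$, $s\psi(s)^2\le\kappa^2$ and $\psi(1/\varphi)=\varphi^{-2}$. For $0<t\le1$, the function $m_t=1/(2t\psi-t^2\psi^2)$ is concave.*

**Proof.** The first identity is immediate. With $u=1-\psi$, we have $s\psi^2=u^2(1-u)/(1+u)$. This is maximal where $u^2+u=1$, that is, at $u=s=1/\varphi$. The maximum is $\varphi^{-5}$.

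Next, $2t\,m_t=1/\psi+t/(2-t\psi)$. The second term has second derivative

$$\frac{t^2\psi''}{(2-t\psi)^2}+\frac{2t^3(\psi')^2}{(2-t\psi)^3}.$$

This increases with $t$, because $\psi(s)=\int y(y+s)^{-1}\mu(dy)$ is convex. At $t=1$, the function $m_1(s)=1+s$ is linear. Hence $m_t''\le0$ for $t\le1$. ∎

We now work on the event of Lemma A1, with $T$ large. The rest of the argument is deterministic, and its constants are absolute.

**Expansions.** Fix $\alpha$. By (5), $F:=B^{-1}\hat C^\alpha B^{-1}=\int\tilde R_{\alpha/t}\,\mu(dt)$, and $D\hat\omega_\alpha$ is a positive multiple of $Fb$. Now let $u_j$ be an $S$-orthonormal basis that diagonalizes $\tilde H$. Put $s_j=\alpha\,u_j'\tilde Hu_j$, $\theta_j=u_j'\mathbf 1$, $p=\nu^2/\alpha$, and

$$g=\sum_j\theta_j^2\psi(s_j),\quad v=\sum_j\theta_j^2\psi(s_j)^2,\quad G=\sum_j\frac{\theta_j^2}{1+s_j},\quad W=\sum_j\frac{\theta_j^2s_j}{(1+s_j)^2}.$$

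Then $g=\mathbf 1'F\mathbf 1$, $W=\alpha\|\tilde R_\alpha\mathbf 1\|_{\tilde H}^2$, and $W\le G=2g-v\le2g$. Let $\Delta=e(W+p)+\hat\varepsilon G$.

The right side of (d) decreases in $\beta$. So $|\xi'\tilde R_\beta\mathbf 1|\le e\sqrt{Wp}+3\hat\varepsilon\sqrt{Gp}=O(\Delta)$ for $\beta\ge\alpha$. Lemma A2 gives $FSF=2F-\tilde R_\alpha$ and $FSF\preceq\kappa^2\tilde H^{-1}/\alpha$. Using also (b) and (c),

$$\begin{aligned}A&:=\mathbf 1'Fb=g+O(\Delta),\\ b'Fb-\operatorname{tr}(F\tilde K)/(2T)&=g+O(\Delta),\\ V&:=\|Fb\|_S^2\le v+\kappa^2p+O(\Delta).\end{aligned}\tag{A4}$$

In this notation $Q(\alpha)=\hat A/\sqrt V$, where

$$\hat A=b'Fb-\operatorname{tr}(F\tilde K)/(2T)-\eta\left(\alpha\|\tilde R_\alpha b\|_{\tilde H}^2+p\right).$$

By (b), $\alpha\|\tilde R_\alpha\xi\|_{\tilde H}^2\le2p$. The factor multiplying $\eta$ therefore lies between $(W+p)/5$ and $5(W+p)$.

**The criterion is a lower bound.** Since $e=o(\eta)$, (A4) gives

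$$\hat A\le(1+c\hat\varepsilon)g-\tfrac\eta6(W+p),\qquad A\ge(1-c\hat\varepsilon)g-ce(W+p).$$

Hence $A\ge\hat A(1-c\hat\varepsilon)/(1+c\hat\varepsilon)$. Also $\|Fb\|_C^2\le V/(1-\hat\varepsilon)$. Therefore

$$DR(\hat\omega_\alpha)\ge(1-O(\hat\varepsilon))\,Q(\alpha)\quad\text{whenever }Q(\alpha)>0.\tag{A5}$$

This extends to $\alpha=\infty$ by continuity.

**The criterion is large for some $\alpha$.** For $0<t\le1$, put $U_t=2tg-t^2v=\sum_j\theta_j^2/m_t(s_j)$, so that $U_t\ge tG$. By (A4),

$$2t\hat A-t^2V\ge U_t-t^2\kappa^2p-c\eta t(W+p)-c\hat\varepsilon tG.\tag{A6}$$

If the left side is positive, then $Q(\alpha)>0$ and $Q(\alpha)^2\ge2t\hat A-t^2V$.

For a benchmark with standardized weights $w$, put

$$\mathcal D=\frac{(w'\mathbf 1)^2}{\|w\|_S^2},\qquad\tilde x=\frac{\nu\|w\|_{\tilde H}}{w'\mathbf 1},\qquad y=\frac{\alpha\|w\|_{\tilde H}^2}{\|w\|_S^2}.$$

Choosing $\alpha$ amounts to choosing $y>0$, and $p=\tilde x^2\mathcal D/y$. For any affine function $l$ that is positive on $(0,\infty)$, the Cauchy–Schwarz inequality gives

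$$\sum_j\theta_j^2/l(s_j)\ge\mathcal D/l(y).\tag{A7}$$

*Case $\tilde x\le\sqrt\varphi$.* Take $t=1$ and $y=\kappa\tilde x/(1-\kappa\tilde x)$. Then $1/(1+y)=1-\kappa\tilde x$ and $\kappa^2p=\kappa\tilde x(1-\kappa\tilde x)\mathcal D$. Put $k=1-2c\eta$. Since $(1+ks)(1+s/k)\ge(1+s)^2$, (A7) yields

$$G-2c\eta W\ge\sum_j\frac{\theta_j^2}{1+s_j/k}\ge\frac{\mathcal D}{1+y/k}.$$

Also $(1-c\hat\varepsilon)G-c\eta W\ge(1-c\hat\varepsilon)(G-2c\eta W)$. Since $y$ and $p/\mathcal D$ are $O(\tilde x)$, the right side of (A6) is at least

$$\mathcal D\{(1-\kappa\tilde x)^2-O(\eta\tilde x+\hat\varepsilon)\}.$$

*Case $\tilde x>\sqrt\varphi$.* Put $k=1/(1+\tilde x^2)$, and take $y=1/\varphi$ and $t=\varphi^2k\le1$. Then $t\psi(y)=k$. Let $l$ be the tangent to $m_t$ at $y$. By concavity and (A7), $U_t\ge\mathcal D(2k-k^2)$. Moreover, $t^2\kappa^2p=k^2\tilde x^2\mathcal D$, $tp\le\varphi^3\mathcal D$ and $tW\le tG\le U_t$. The right side of (A6) is thus at least

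$$\mathcal D\{2k-k^2(1+\tilde x^2)-O(\eta)\}=\mathcal D\{k-O(\eta)\}.$$

In both cases the bound is $\mathcal D\{\Phi(\tilde x)^2-O(\eta\min\{\tilde x,1\}+\hat\varepsilon)\}$. A single asset has $\tilde x\to0$, so $Q(\hat\alpha)>0$, and (A5) proves (8).

Finally, $\mathcal D/DR(\omega)^2=1+O(\hat\varepsilon)$, $\tilde x/x(\omega)=1+O(e)$, and $|x\Phi'(x)|\le\min\{x,1\}$. Together with (8) and the maximality of $Q(\hat\alpha)$, these give (9). ∎

## Appendix B. Proof of Proposition 2

We use the van Trees inequality (Gill and Levit 1995). Suppose a scalar parameter has a smooth, compactly supported prior density with Fisher information $\mathcal J$, and a regular model has Fisher information at most $\mathcal I$ on its support. Then every estimator has Bayes mean squared error at least $1/(\mathcal I+\mathcal J)$.

**Parameters.** We may assume $\gamma<1$. Put $x=(1-\gamma/2)x_T$ and

$$(\rho,u)=\begin{cases}(x/\sqrt\varphi,\ 1/\varphi),&x\le\sqrt\varphi,\\(1,\ (1+x^2)^{-1/2}),&x>\sqrt\varphi,\end{cases}\qquad\tau=\frac u{\sqrt{1-u^2}}.$$

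Then $\rho/\tau=x$, $1-\rho+\rho u=\Phi(x)$ and $\rho/\nu\to\infty$. Also $u_0\le u\le1/\varphi$ for some fixed $u_0>0$. Since $\rho\le x_T$ and $\Phi$ is $\kappa$-Lipschitz,

$$\Phi(x_T)+\gamma x_T\ge\Phi(x)+\gamma\rho/2.\tag{B1}$$

Set

$$d=\lceil\sqrt{2N}\rceil+1,\quad m=N-d-3,\quad p_0=2+(1-\rho)T^2,\quad p=\frac{\rho T^2}u,\quad\delta^2=\frac{16m\tau^2}{81Tp}.$$

Then $m\sim N$ and $\delta^2=O(T^{-3/2})$.

**A prior on markets.** Fix a smooth, compactly supported density with mean zero, variance one and Fisher information $\mathcal J\le1+\gamma u_0/4$. A rescaled smooth truncation of the normal density has these properties. Draw $X_1,\dots,X_m$ independently from it, and fix $m$ distinct pairs $\{i_k,j_k\}\subset\{1,\dots,d\}$. Given $X$, the market consists of the following Gaussian assets.

* There are $d+1$ unit-variance assets $f_0,\dots,f_d$. Their correlation matrix $\Omega$ has entry $\tau X_k/\sqrt T$ for the pair $\{i_k,j_k\}$, and no other off-diagonal entries. Thus $\|\Omega-I\|_{\rm op}=O(d/\sqrt T)\to0$, uniformly in $X$.
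* There are $m$ assets $r_k=\frac13(2f_{i_k}+2f_{j_k}-f_0)+\delta g_k$, where the $g_k$ are independent standard normal variables.
* There is an independent pair of unit-variance assets with correlation $-1+2/p_0$. Its largest diversification ratio is $\sqrt{p_0}$, attained at equal weights.

Let $\sigma_k$ be the volatility of $r_k$, and put $\theta_k=(\sigma_k-1)/\delta$. By (3), uniformly in $k$ and $X$,

$$\theta_k=\sqrt{p/m}\,\{X_k+O(T^{-1/2})\}.\tag{B2}$$

In particular, $|\theta|\le c_1\sqrt p$ for a fixed $c_1$.

Observing returns is equivalent to observing $f$, $g$ and the pair, and only the law of $f$ depends on $X$. The Fisher information for $X_k$ is $\frac T2\operatorname{tr}\{(\Omega^{-1}\partial\Omega/\partial X_k)^2\}=\tau^2+o(1)$. Apply the van Trees inequality conditionally on the other coordinates, and use (B2) and $1/(1+\tau^2)=1-u^2$. Every estimator $\hat\theta$ then satisfies

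$$E|\hat\theta-\theta|^2\ge\frac{p-o(p)}{\tau^2+\mathcal J}\ge p\{1-u^2-\gamma u_0/4-o(1)\}.\tag{B3}$$

**The benchmark.** Let $\Pi$ be the orthogonal projection onto the vectors $y\in\mathbb R^m$ such that $\sum_{k:\,i\in\{i_k,j_k\}}y_k=0$ for each $i=1,\dots,d$. Such vectors also satisfy $\sum_ky_k=0$. We have $E|X-\Pi X|^2\le d=o(m)$. By (B2) and the law of large numbers, there is a set $\mathcal X$ of prior probability $1-o(1)$ on which, uniformly,

$$|\theta|^2=p+o(p),\qquad|\Pi\theta|^2=p+o(p).$$

For $X\in\mathcal X$, let $\omega$ put weight $(1-\rho)/2$ on each asset of the pair, and weights $y=\rho\,\Pi\theta/(\delta|\Pi\theta|^2)$ on the $r_k$. Then $\sum_ky_kr_k=\delta\sum_ky_kg_k$ and $\sum_ky_k\sigma_k=\rho$. Hence $\omega'\sigma=1$ and

$$DR(\omega)^{-2}=\frac{(1-\rho)^2}{p_0}+\frac{\rho^2}{|\Pi\theta|^2}\le\frac{\Phi(x)+o(\rho)}{T^2}.\tag{B4}$$

The standardized position in the $r_k$ has squared $K$-norm $\frac12\operatorname{Var}(\sum_ky_kr_k^2/\sigma_k)$. Replacing $\sigma_k$ by $1$ and deleting $\delta g_k$ changes this sum by $O(\sqrt{m/T})|y|=o(|y|)$ in $L^2$. By the constraints on $y$, what remains is $\frac89\sum_ky_kf_{i_k}f_{j_k}$. The term $\nu I$ adds only $o(|y|^2)$. The squared $H$-norm of this position is therefore

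$$\Big(\frac{32}{81}+o(1)\Big)|y|^2=(1+o(1))\frac{2T\rho^2}{m\tau^2}.$$

The position in the pair has bounded $H$-norm. Thus $x(\omega)\le(1+o(1))x+O(\nu)\le x_T$ for large $T$.

**A better portfolio would estimate $\theta$ too well.** Decompose $\tilde\omega$ into a position in the $f_i$, a position in the pair with standard deviation $\varsigma$, and positions $\tilde y_k$ in the spreads with returns $\delta g_k$. This decomposition does not depend on $X$. Let $(a_0,a)$ be the unit vector in the direction of $(\varsigma,\delta\tilde y)$, or any unit vector if this is zero. The three positions have independent returns, so

$$DR(\tilde\omega)\le\sqrt{2(d+1)}+\big(a_0\sqrt{p_0}+a'\theta\big)_+ .$$

Let $\mathcal E$ be the event that $X\in\mathcal X$ and $DR(\tilde\omega)\ge\{\Phi(x_T)+\gamma x_T\}DR(\omega)$. On $\mathcal E$, (B1) and (B4) give

$$DR(\tilde\omega)\ge T\{\Phi(x)+\gamma\rho-o(\rho)\}^{1/2}.$$

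Put $\Lambda=T^2\{\Phi(x)+\gamma\rho/2\}$. Since $\sqrt d=o(\rho T)$, we have $a_0\sqrt{p_0}+a'\theta\ge\sqrt\Lambda$ on $\mathcal E$ for large $T$.

Let $\hat\theta$ be the projection of $\sqrt\Lambda\,a$ onto the ball of radius $c_1\sqrt p$. It is a function of the estimator alone. On $\mathcal E$,

$$|\hat\theta-\theta|^2\le\big|\sqrt\Lambda(a_0,a)-(\sqrt{p_0},\theta)\big|^2\le p_0+|\theta|^2-\Lambda=p\{1-u^2-\gamma u/2+o(1)\},$$

where we used $p_0+u^2p=2+T^2\Phi(x)$. Outside $\mathcal E$, the squared error is at most $4c_1^2p$. Comparison with (B3) gives

$$P(\mathcal E^c)\ge\frac{\gamma u_0}{16c_1^2}-o(1).$$

Since $P(X\notin\mathcal X)\to0$, some $X\in\mathcal X$ has conditional failure probability at least $\gamma u_0/(32c_1^2)$. All remainders are uniform over estimators. ∎

## Appendix C. Proof of Proposition 3

Use the Gaussian market (2). Choose $c=c_\pm$ so that $s=\pm\sqrt\delta$ in (3), and let $P_\pm$ be the two laws of the sample. In both markets, $DR^*\ge\delta^{-1/2}$.

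Returns are the same linear function of $(f_0,f_1,f_2,g)$ in the two markets, and $c_\pm\to0$ as $\delta\to0$. For fixed $T$, the total variation distance between $P_+$ and $P_-$ therefore tends to zero.

Write $\tilde\omega$ as a position in the $f_i$ plus $y$ units of the spread. If $ys\le0$, then $DR(\tilde\omega)$ is at most the best ratio available from the three $f_i$. That ratio tends to $\sqrt3<2$. Since

$$P_+(y\le0)+P_-(y>0)\ge1-o(1),$$

one of the two markets has the stated property when $\delta$ is small. ∎

## Appendix D. Proof of Proposition 4

Put

$$a^2=\nu^{5/2},\qquad\Lambda=\min\{N,1/\nu\}^{1/8},\qquad t=\Lambda a^2/T,\qquad\delta^2=\Lambda t,\qquad k=\sqrt{1-1/T}.$$

The market consists of independent blocks, each built from its own independent standard normal variables. The first block has three assets,

$$\sqrt{1-a^2}\,f+ag,\qquad\sqrt{1-a^2}\,f-ag,\qquad kg+T^{-1/2}h.$$

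There are $n=\lfloor(N-3)/4\rfloor$ further blocks of four assets,

$$\sqrt{(1-\delta^2)/2}\,(f_i+g_j)+(-1)^{i+j}\delta h,\qquad i,j\in\{0,1\}.$$

Any remaining assets are independent standard normal variables. Each four-asset block has the eigenvector $v=(1,-1,-1,1)'/2$ with eigenvalue $4\delta^2$. Its other eigenvalues are at least $1-\delta^2$. Since $v'\mathbf 1=0$, each such block contributes $O(1)$ to $(DR^*)^2$.

**Parts 1 and 3.** On the first block,

$$w'Cw=(1-a^2)(w_1+w_2)^2+\{a(w_1-w_2)+kw_3\}^2+w_3^2/T.\tag{D1}$$

This block contributes $T+1/(1-a^2)$ to $(DR^*)^2$, so $(DR^*)^2=T+O(N)\sim T$.

The portfolio $w=(-k/(2a),\,k/(2a),\,1)'$ has $w'\mathbf 1=1$ and diversification ratio $\sqrt T$. Its weighted sum of squared asset returns is $(kg+T^{-1/2}h)^2-2k\sqrt{1-a^2}\,fg$, which has bounded variance. Its squared sensitivity is therefore $O(\nu^2+\nu^3/a^2)=O(\sqrt\nu)$. Proposition 1 gives part 1.

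For $w\ge0$, (D1) and $|w_1-w_2|\le w_1+w_2$ give $w'\mathbf 1=O(\|w\|_C)$ on the first block. Every long-only portfolio thus has $DR^2=O(N)=o(T)$, which is part 3.

**Two estimates.** By (D1), every $w$ supported on the first block satisfies $|w'\mathbf 1|\le O(1+a/\sqrt t)\,\|w\|_{C+tI}$. Consequently,

$$\mathbf 1'(C+tI)^{-1}\mathbf 1=O(T/\Lambda+N)=o(T).\tag{D2}$$

Let $Z$ be the sum of $(v'\hat\sigma)^2/(4\delta^2)$ over the four-asset blocks. In the notation of Appendix A, $v'\hat\sigma=v'\xi$. The variables $v'\xi^\circ$ are independent across blocks, with fourth moments $O(T^{-2})$ and variance $v'(C\circ C)v/(2T)\sim1/(4T)$. Also $E|\xi-\xi^\circ|^2=O(N/T^2)$. Hence

$$Z=(1+o_p(1))\frac n{16T\delta^2},\qquad\frac n{T\delta^2}\asymp\frac N{\Lambda^2a^2}\asymp\frac T{\Lambda^2\sqrt\nu}.$$

So $Z$ is of larger order than both $T$ and $a^{-2}$.

By (D1), the inverse correlation matrix of the first block has norm $O(T/a^2)$. That block therefore contributes $O_p(T+a^{-2})$ to $\hat\sigma'C^{-1}\hat\sigma$. All other directions not counted in $Z$ contribute $O_p(N)$. Since $t/\delta^2\to0$,

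$$\hat\sigma'C^{-1}\hat\sigma=(1+o_p(1))Z,\qquad\hat\sigma'(C+tI)^{-1}\hat\sigma\ge(1-o(1))Z.\tag{D3}$$

**Part 2.** For either choice of $J$, the matrix $\hat\Sigma+tJ$ lies between $(1\pm\hat\varepsilon)(C+tI)$. In the basis of (10), put $y_j=e_j'\hat\sigma$ and $\theta_j=e_j'\mathbf 1$. Then $\sum_j\theta_j^2=(1+o_p(1))T$. By (D2) and (D3),

$$\sum_{\lambda_j\ge t}\theta_j^2\le2\,\mathbf 1'(\hat\Sigma+tJ)^{-1}\mathbf 1=o_p(T),$$

$$\sum_{\lambda_j<t}y_j^2\le2\,\hat\sigma'\{\hat\Sigma^{-1}-(\hat\Sigma+tJ)^{-1}\}\hat\sigma=o_p(1)\sum_jy_j^2 .$$

Because the $q_j$ are nonnegative and nondecreasing in $\lambda_j$, the second bound implies

$$\sum_{\lambda_j<t}q_j^2y_j^2\le o_p(1)\sum_jq_j^2y_j^2,$$

uniformly over all such $q$. Apply the Cauchy–Schwarz inequality separately on $\{\lambda_j<t\}$ and $\{\lambda_j\ge t\}$:

$$|\omega'\sigma|=\Big|\sum_jq_jy_j\theta_j\Big|\le o_p(\sqrt T)\Big(\sum_jq_j^2y_j^2\Big)^{1/2}=o_p(\sqrt T)\,\|\omega\|_{\hat\Sigma}.$$

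Since $\|\omega\|_{\hat\Sigma}^2\le(1+\hat\varepsilon)\|\omega\|_\Sigma^2$ and $DR^*\sim\sqrt T$, part 2 follows. ∎
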